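# How Many Deterministic Policies Does It Take to Imitate One? Sharp Rates for Imitation from Features Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moulin, Neu and Viano (2025) showed that an expert in a discounted linear Markov decision process (MDP) can be imitated to accuracy $\varepsilon$ from its reward features alone, using $\tilde O(\varepsilon^{-2})$ episodes. Their learner returns a randomized policy. We prove that this rate does not survive derandomization, even if the expert is deterministic and its feature distribution is known exactly. A learner that returns a mixture of $m$ deterministic policies, with any weights, needs order $\varepsilon^{-2-1/(2^m-1)}$ episodes in MDPs with two actions and logarithmic dimension. We also give a learner that attains this exponent for every $m$. The optimal rates are therefore $\varepsilon^{-3},\varepsilon^{-7/3},\varepsilon^{-15/7},\dots$, and recovering $\tilde O(\varepsilon^{-2})$ takes $(1+o(1))\log_2\log(1/\varepsilon)$ policies.

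## 1 Introduction

Matching an expert's feature expectations has been a standard approach to imitation since Abbeel and Ng (2004) and Syed and Schapire (2007). It needs no record of the expert's actions, and so it suits learning from observations (Sun et al., 2019; Kidambi et al., 2021). For discounted linear MDPs with unknown transitions, Viano et al. (2024) obtained an interaction complexity of order $\varepsilon^{-4}$. Moulin, Neu and Viano (2025) reduced this to $\tilde O(d^3H^{9/2}\varepsilon^{-2})$ and proved a lower bound of $\Omega(dH^2\varepsilon^{-2})$, where $d$ is the dimension and $H$ the effective horizon. Their guarantee, however, concerns the average of a long list of softmax policies. It does not promise that any single member is good. When the expert is deterministic, one would hope to return one deterministic policy, or a few, at the same rate. We show that this is impossible and determine the exact loss in the exponent.

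We study learners that return a mixture of $m$ deterministic policies. The optimal exponent of $1/\varepsilon$ in their interaction complexity is
$$\kappa_m=2+\frac1{2^m-1}.$$
The lower bound holds with two actions, state-only rewards and unlimited expert data. For $m=1$ it is $\Omega(H^3/\varepsilon^3)$ in dimension six. The matching upper bound holds in every finite linear MDP with a deterministic expert, and it does not depend on the number of states. The loss is specific to imitation from features: if the expert's state-action pairs are visible, a single deterministic policy can be learned at rate $\varepsilon^{-2}$.

The lower bound joins a statistical argument to an arithmetic one. The paired perturbations of Paninski (2008) hide the expert's decisions, so the learner must produce the expert's features in another way. Doing so requires short integer combinations of its mixture weights to hit prescribed values at many scales. A volume argument limits the range of scales that $m$ weights can serve. For the upper bound, we build a nearly deterministic policy with the expert's features and split its deviations into $m$ groups according to their probability.

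## 2 Preliminaries

This section fixes the model and the form of the learner's output.

### 2.1 Markov decision processes

An MDP has a finite but arbitrarily large state space $\mathcal X$, an action set $\mathcal A$ of size $A\ge2$, a kernel $P$, an initial distribution $\nu_0$ and a discount factor $\gamma$. We write $H=1/(1-\gamma)$. Policies may be randomized and history-dependent unless stated otherwise. The occupancy measure of $\pi$ is
$$\mu_\pi(x,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi[X_t=x,A_t=a].$$
Its state marginal is $\nu_\pi$, and the return for reward $r$ is $J_r(\pi)=H\langle\mu_\pi,r\rangle$.

The MDP is linear in the sense of Jin et al. (2020). Each $P(x'|\cdot,\cdot)$ is an unknown linear function of known features $\varphi_P\in\mathbb R^{d_P}$. The unknown reward belongs to a known class $\mathcal R$ of $[0,1]$-valued functions $\langle\varphi_r,w\rangle$. Here $\varphi_r\in\mathbb R^{d_r}$ is known, $\|\varphi_r\|_2\le B$ and $\|w\|_2\le W$. We set $d=d_r+d_P$.

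### 2.2 Imitation learning from features alone

We use the protocol of Moulin et al. (2025). The learner receives $\tau_E$ independent vectors $\varphi_r(x,a)$ with $(x,a)\sim\mu_{\pi_E}$. It then runs $K$ episodes, each starting from $\nu_0$ and ending with probability $1-\gamma$ after every action. It never sees rewards. As in their work, the expert $\pi_E$ need not be optimal. We take it to be **deterministic and stationary** throughout.

An *$m$-mixture* consists of deterministic policies $\pi_1,\dots,\pi_m$ and a probability vector $\alpha$. It draws $i\sim\alpha$ at the start of an episode and then follows $\pi_i$. The output $\hat\pi$ *succeeds* if $J_r(\pi_E)-J_r(\hat\pi)\le\varepsilon$ for the true reward $r$.

We require success with good probability over the training run. A guarantee in expectation would make the restriction vacuous, since a learner could draw one component of any mixture and return it. The analysis of Moulin et al. gives success with high probability for the uniform mixture of their iterates.

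**Further notation.** The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides powers of logarithms of $m,d,H,A,1/\varepsilon$ and the inverse failure probability. We assume $\varepsilon\le H/2$.

## 3 Construction

### 3.1 Overview

We first explain the exponent informally, treating $H$ as a constant.

**One block.** A block contains $n$ pairs of states. In each pair, one state is more likely than the other by a relative amount of order $\Delta$. The expert plays $+1$ at the likelier state and $-1$ at the other, so its mean action is $\Delta$. The block affects the return if its probability is about $\varepsilon/\Delta$. In that case the likelier states cannot be identified once $n\gtrsim K\varepsilon\Delta$. The learner must then obtain the mean $\Delta$ by playing $+1$ at more states than $-1$.

**Many blocks.** A component of weight $\alpha$ changes this surplus in steps of $\alpha/n$, up to a total of $\alpha$. On its own, it can serve a block only if
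$$\sqrt{\alpha/(K\varepsilon)}\ \lesssim\ \Delta\ \lesssim\ \alpha .$$
Covering $[\varepsilon,1]$ with $m$ such windows requires $K\gtrsim\varepsilon^{-\kappa_m}$. The proof must also exclude cooperation between components, because integer combinations of weights can be much smaller than any single weight.

### 3.2 Technical details

Fix $b$ blocks with sizes $n_j\in\mathbb N$, biases $\Delta_j\in(0,1/2]$ and masses $p_j>0$, where $\sum_jp_j\le1$. The actions are $\pm1$. There is an initial state $x_0$ and an absorbing sink. Block $j$ has decision states $x_{ji}^+,x_{ji}^-$ for $i\le n_j$, and two absorbing outcome states $o_j^+,o_j^-$.

**Transitions.** The unknown parameter is a sign vector $\sigma=(\sigma_{ji})$. Under either action,
$$P(x_{ji}^\pm\mid x_0,a)=\frac{p_j}{2n_j}(1\pm\Delta_j\sigma_{ji}),$$
and the remaining mass goes to the sink. At a decision state of block $j$, action $\pm1$ leads to $o_j^\pm$. There are $2b+2$ next-state distributions, and $\varphi_P$ is the indicator of the one that applies. It does not depend on $\sigma$.

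**Rewards.** The vector $\varphi_r\in\mathbb R^{2b}$ is the indicator of the current outcome state, and it is zero at other states. For $y\in[-1,1]^b$, let $r_y(o_j^\pm)=(1\pm y_j)/2$. Thus $d=4b+2$, $B=1$ and $W=\sqrt b$.

**Expert.** The expert plays $\pm\sigma_{ji}$ at $x_{ji}^\pm$. It reaches $o_j^\pm$ with probability $p_j(1\pm\Delta_j)/2$ for every $\sigma$. Its feature distribution therefore carries no information about $(\sigma,y)$, and we give this distribution to the learner.

### 3.3 Discussion

**Relation with existing results.** Without atoms, randomization can be removed while preserving finitely many expectations (Dvoretzky, Wald and Wolfowitz, 1951). With atoms, Carathéodory's theorem reduces a mixture to $d_r+1$ policies, as Abbeel and Ng (2004) noted. These facts concern representation. In our instances a single deterministic policy is always perfect, and the difficulty is to learn one.

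The closest work is in supervised learning. Cotter, Gupta and Narasimhan (2019) study the rounding of stochastic classifiers. Larsen, Montasser and Zhivotovskiy (2024) prove that derandomizing multi-distribution learning is computationally hard. Noarov and Roth (2026) overcome the obstruction caused by atoms in multicalibration without losing the optimal rate. Lu, Noarov and Roth (2026) prove a polynomial statistical gap between deterministic and randomized predictors for calibrated multiaccuracy. A statistical price for determinism is thus known in other problems. To our knowledge, both its occurrence in imitation and the hierarchy of rates in $m$ are new.

The exponents $\kappa_m$ have the same doubly exponential form as those of batched bandits (Gao et al., 2019), although we place no limit on adaptivity.

## 4 Main Result and Analysis

Our main result is the following lower bound.

**Theorem 1.** *Let $\gamma\ge1/2$, and let $m\ge1$ and $q\ge2$ be integers with $(H/\varepsilon)^{1/(2^m-1)}\ge Cmq^2$. There is a family as in Section 3.2, with $b\le1+\log_q(H/\varepsilon)$ blocks, that has the following property. Every learner that returns an $m$-mixture after*
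$$K\le\frac{c}{mq^2}\left(\frac H\varepsilon\right)^{2+\frac1{2^m-1}}$$
*episodes fails with probability at least $1/5$ on some member of the family, even if $\tau_E=\infty$. For $m=1$, one block suffices.*

With $q=2$, the dimension is $O(\log(H/\varepsilon))$. Hence no bound that is polynomial in $d$ and $W$ can have an exponent below $\kappa_m$. Constant dimension gives almost the same conclusion. For fixed $m$, a large fixed $k$ and small $\varepsilon$, the choice $q=\lceil(H/\varepsilon)^{1/k}\rceil$ gives dimension $O(k)$ and exponent $\kappa_m-2/k$.

**Corollary 2.** *Fix $\gamma\ge1/2$. Suppose that a learner returns an $m(\varepsilon)$-mixture, uses $\mathrm{poly}(d,W,\log(1/\varepsilon))\,\varepsilon^{-2}$ episodes, and succeeds with probability above $4/5$ on all these families. Then $m(\varepsilon)\ge(1-o(1))\log_2\log(1/\varepsilon)$.*

The construction also limits two other ways of reducing randomness. Call a policy *$\xi$-deterministic* if it is a mixture giving weight at least $1-\xi$ to one deterministic policy. We use the same term for a stationary policy that gives some action probability at least $1-\xi$ in each state.

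**Proposition 3.** *Let $\gamma\ge1/2$. Success with probability above $4/5$ on all one-block families requires:*

1. *$K\ge cH^3/(m\varepsilon^3)$ if the output is an $m$-mixture with equal weights and $m\le cH/\varepsilon$;*
2. *$K\ge cH/(\varepsilon\xi^2)$ if the output is $\xi$-deterministic and $\varepsilon/H\le\xi\le c$.*

In particular, a learner with rate $\varepsilon^{-2}$ cannot make its softmax output $\xi$-deterministic for $\xi\ll\sqrt\varepsilon$.

The analysis starts from a decomposition of the return. For a policy $\pi$, let $f(x)\in[-1,1]$ be its mean action on reaching decision state $x$. Define its *surplus* and its *correlation* in block $j$ by
$$s_j=\frac1{n_j}\sum_i\frac{f(x_{ji}^+)+f(x_{ji}^-)}2,\qquad \rho_j=\frac1{n_j}\sum_i\sigma_{ji}\frac{f(x_{ji}^+)-f(x_{ji}^-)}2 .$$
The mean action in block $j$ is $s_j+\Delta_j\rho_j$. Outcome states are entered at time two, so
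$$J_{r_y}(\pi_E)-J_{r_y}(\pi)=\frac{\gamma^2H}{2}\sum_jy_jp_j\,(\Delta_j-s_j-\Delta_j\rho_j).\tag{1}$$
We say that $\pi$ *serves* block $j$ if $s_j\in[\Delta_j/2,3\Delta_j/2]$.

### 4.1 Controlling the correlation

The first lemma shows that a learner with too little data must serve every block. It is proved in Appendix A.1.

**Lemma 4.** *Suppose that $\gamma\ge1/2$, that $\sum_j1/n_j\le1/330$, and that for all $j$,*
$$p_j\Delta_j\ge32\varepsilon/H,\qquad Kp_j\Delta_j^2\le2^{-10}n_j .$$
*A learner whose output always leaves some block unserved fails with probability at least $1/5$ for some $(\sigma,y)$.*

### 4.2 Controlling the surplus

For a deterministic policy, $n_js_j$ is an integer in $[-n_j,n_j]$. An $m$-mixture therefore satisfies
$$n_js_j=\langle\alpha,k_j\rangle\quad\text{for some }k_j\in\mathbb Z^m\text{ with }\|k_j\|_\infty\le n_j.\tag{2}$$
Given $u\in(0,1/2]$ and $n\in\mathbb N$, choose
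$$\Delta_j=uq^{j-1},\qquad n_j=nq^{j-1},\qquad p_j=\tfrac12q^{1-j}.\tag{3}$$
Let $b$ be the largest index with $\Delta_b\le1/2$, except that $b=1$ when $m=1$.

**Lemma 5.** *If an $m$-mixture serves all the blocks in (3), then $u\,(10mq^2n)^{2^m-1}\ge m^{-1/2}$.*

The proof, in Appendix A.2, selects $m$ linearly independent vectors among the $k_j$. It tracks the volume they span, multiplied by the length of the projection of $\alpha$ onto their span. After normalization, each new vector at most squares this quantity.

### 4.3 Putting everything together

**Proof of Theorem 1.** Use (3) with
$$u=\frac{64\varepsilon}H,\qquad n=\left\lfloor\frac{u^{-1/(2^m-1)}}{20mq^2}\right\rfloor .$$
For large $C$, the hypothesis gives $u\le1/2$ and $n\ge660$. Since
$$u(10mq^2n)^{2^m-1}\le2^{-(2^m-1)}<m^{-1/2},$$
Lemma 5 shows that every $m$-mixture leaves a block unserved. Moreover, $\sum_jp_j\le1$, $\sum_j1/n_j\le2/n$, $p_j\Delta_j=32\varepsilon/H$ and $p_j\Delta_j^2/n_j=u^2/(2n)$. Lemma 4 thus applies whenever $K\le2^{-9}n/u^2$. ∎

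**Proof of Corollary 2.** Take $q=2$. Whether or not the hypothesis of Theorem 1 holds, we obtain $(H/\varepsilon)^{1/(2^m-1)}\le m\,\mathrm{polylog}(1/\varepsilon)$. Taking logarithms twice gives the claim. ∎

**Proof of Proposition 3.** For part 1, take $p_1=1/2$, $\Delta_1=64\varepsilon/H$ and $n_1=\lfloor1/(2m\Delta_1)\rfloor$. The surplus is a multiple of $1/(mn_1)\ge2\Delta_1$.

For part 2, take $p_1=\varepsilon/(H\xi)$, $\Delta_1=32\xi$ and $n_1=\lfloor1/(2\Delta_1)\rfloor$. The surplus is within $2\xi=\Delta_1/16$ of a multiple of $1/n_1\ge2\Delta_1$.

In both cases the block is unserved, and Lemma 4 gives the bound. ∎

## 5 A Matching Upper Bound

### 5.1 Setting and motivation

The hard instances involve one decision per episode. In a general linear MDP the learner must also explore, and a change of action alters the probabilities of later states. We show that neither effect raises the exponent.

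### 5.2 Algorithm and sample complexity guarantees

**Theorem 6.** *For every $m\ge1$ there is a learner with*
$$K=\tilde O\!\left(A\cdot\mathrm{poly}(m,d,H)\,(H/\varepsilon)^{\kappa_m}\right),\qquad \tau_E=\left\lceil CB^2W^2H^2\varepsilon^{-2}\log(2/\delta)\right\rceil$$
*that returns an $m$-mixture of stationary policies. With probability at least $1-\delta$, it succeeds for all $r\in\mathcal R$ simultaneously. Its largest weight is at least $1-\sqrt{\varepsilon/H}$.*

For $m=1+\lceil\log_2\log_2(H/\varepsilon)\rceil$, the rate is $\tilde O(\varepsilon^{-2})$. So Corollary 2 is sharp, and so is the threshold $\xi\approx\sqrt\varepsilon$ in Proposition 3, up to logarithmic factors.

The learner has three stages, specified in Appendix B.

1. It explores and builds a short list of candidates for the expert's state occupancy.
2. For each candidate, it divides the states into $m+1$ layers by probability. It forms policies that follow a greedy rule on the lighter layers and one of a few representative policies on the heavier ones.
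3. It evaluates these policies on fresh episodes and returns the best $m$-mixture.

The same tools show two situations in which the loss disappears.

**Proposition 7.** *With $\tau_E$ as above, $K=\tilde O(\mathrm{poly}(d,H)\,\varepsilon^{-2})$ episodes suffice in either of the following cases:*

1. *the output may be a $(d_r+1)$-mixture;*
2. *the output must be one deterministic policy, but the learner also sees $\tilde O(dH^2/\varepsilon)$ independent state-action pairs from $\mu_{\pi_E}$.*

Part 1 shows that the dimension in Theorem 1 has to grow with $m$. Part 2 separates imitation from features from imitation with observed actions.

## 6 Concluding remarks

We finish with the scope of the results and the questions they leave.

**On the expert.** The expert in our lower bound is not optimal for the true reward. This is permitted by the model of Moulin et al. (2025), and the proof uses it. We make no claim about learners that are promised an optimal expert.

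**On constrained problems.** The target features in Section 3 are known to the learner. The proof therefore also applies to constrained linear MDPs in which each outcome probability must lie within $4\varepsilon/H$ of a given value. This holds although a feasible deterministic policy exists.

**On the tightness of the bounds.** The exponent of $\varepsilon$ is exact for every $m$, but the powers of $d$ and $H$ do not match. Our learner is not computationally efficient, and its sample complexity is linear in $A$. We leave open whether the same exponents are attainable with logarithmic dependence on $A$. The exact exponent for each fixed pair $(m,d_r)$ with $2\le m\le d_r$ is also open.

## Appendix A. Omitted proofs from Section 4

### A.1 Proof of Lemma 4 (correlation)

Draw $\sigma$ and $y\in\{\pm1\}^b$ uniformly and independently. Only the first transition of an episode is unknown. We may therefore give the learner $K$ independent draws from $P(\cdot|x_0,a)$, from which it can simulate all its episodes.

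Fix a block and drop its index. Put $\iota=Kp\Delta^2/n\le2^{-10}$ and $\ell=\operatorname{artanh}\Delta$, so that $\ell^2\le2\Delta^2$. Let $N_i$ be the number of draws of $x_i^+$ minus the number of draws of $x_i^-$. The likelihood factorizes over pairs. Given the data, the signs are thus independent, with means $\eta_i=\tanh(\ell N_i)$.

For every $\sigma$,
$$\mathbb E[\eta_i^2\mid\sigma]\le2\Delta^2\left(\frac{Kp}n+\frac{K^2p^2\Delta^2}{n^2}\right)\le4\iota .$$
Hence $G=\frac1n\sum_i|\eta_i|$ has conditional mean at most $1/16$. Resampling one draw changes $G$ by at most $2\ell/n$, and changes it with probability at most $2p$. The Efron–Stein inequality gives $\operatorname{Var}(G\mid\sigma)\le8\iota/n$. By Chebyshev's inequality, $\mathbb P[G>1/8]\le2/n$.

Now condition on the data and on the learner's internal randomness. Then $\rho=\frac1n\sum_i\sigma_iv_i$ for fixed $v_i\in[-1,1]$. Its mean is at most $G$ in absolute value, and its variance is at most $1/n$. Another application of Chebyshev's inequality gives, unconditionally,
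$$\mathbb P[|\rho|>1/4]\le2/n+64/n .$$

By a union bound, with probability at least $4/5$ we have $|\rho_j|\le1/4$ in every block. On this event, an unserved block $j$ satisfies
$$p_j|\Delta_j-s_j-\Delta_j\rho_j|>p_j\Delta_j/4\ge8\varepsilon/H .$$
The vector $y$ is independent of $\sigma$ and of the output. With probability $1/2$, the $j$th term of the sum in (1) is positive. Independently, the other terms have a nonnegative sum with probability at least $1/2$. When both events occur, (1) exceeds $\varepsilon$, because $\gamma^2\ge1/4$.

The failure probability averaged over $(\sigma,y)$ is therefore at least $1/5$. Some fixed pair attains this value. ∎

### A.2 Proof of Lemma 5 (surplus)

Put $R=10mq^2n$, and suppose for contradiction that $uR^{2^m-1}<m^{-1/2}$. By (2),
$$\|k_j\|_2\le\sqrt m\,n_j,\qquad \tfrac12n_j\Delta_j\le\langle\alpha,k_j\rangle\le\tfrac32n_j\Delta_j .$$

We choose linearly independent vectors $v_1,\dots,v_m$ among the $k_j$. Let $V_i$ be the span of the first $i$ of them, and let $h_i$ be the $i$-dimensional volume they span. Their Gram determinant is a positive integer, so $h_i\ge1$. Let $t_i$ be the length of the orthogonal projection of $\alpha$ onto $V_i$. We will maintain
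$$h_it_i\le uR^{2^i-1}.\tag{4}$$

Start with $v_1=k_1$. Then $h_1t_1=\langle\alpha,k_1\rangle\le\frac32nu\le uR$, and $t_1\ge u/(2\sqrt m)$.

Suppose that (4) holds for some $i<m$. Since $t_1\le t_i\le h_it_i$,
$$\Delta_1\le2\sqrt m\,t_i<\frac2R<\frac1{2q}<\Delta_b .$$
Hence some block satisfies $2\sqrt m\,t_i<\Delta_j\le2q\sqrt m\,t_i$. Write $k_j=k'+k''$ with $k'\in V_i$ and $k''\perp V_i$. Then
$$|\langle\alpha,k'\rangle|\le t_i\|k_j\|_2<\tfrac12n_j\Delta_j\le\langle\alpha,k_j\rangle ,$$
so $k''\ne0$. Set $v_{i+1}=k_j$. We have
$$h_{i+1}=h_i\|k''\|_2,\qquad t_{i+1}\le t_i+\frac{|\langle\alpha,k''\rangle|}{\|k''\|_2}.$$
Multiplying these gives
$$h_{i+1}t_{i+1}\le h_i\big(t_i\|k_j\|_2+|\langle\alpha,k'\rangle|+\langle\alpha,k_j\rangle\big)\le\tfrac52h_in_j\Delta_j .$$
Now $n_j\Delta_j=n\Delta_j^2/u\le4mq^2nt_i^2/u$. Using $h_i\ge1$, we get
$$h_{i+1}t_{i+1}\le\frac Ru(h_it_i)^2\le uR^{2^{i+1}-1},$$
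which completes the induction.

Finally, $V_m=\mathbb R^m$, so $h_mt_m\ge\|\alpha\|_2\ge m^{-1/2}$. Together with (4), this contradicts our supposition. ∎

## Appendix B. Omitted proofs for Section 5

### B.1 Normalization and stability

Add an artificial pair $z_0$ with $P(\cdot|z_0)=\nu_0$, and give it a feature coordinate of its own. Concatenate all features and express them in a barycentric spanner (Appendix C). This gives a map $\varphi$ with $\|\varphi\|_\infty\le1$ whose range contains the standard basis. Its dimension is at most $d+1$, and we call it $d$ from now on. Write $P(x|z)=\langle\varphi(z),\psi(x)\rangle$.

Call $\theta$ *admissible* if $|\langle\varphi(z),\theta\rangle|\le1$ for all $z$. This implies $\|\theta\|_\infty\le1$. Define $\|v\|$ as the maximum of $\langle v,\theta\rangle$ over admissible $\theta$. Then
$$\|\varphi(z)\|\le1,\qquad \sum_x|\langle v,\psi(x)\rangle|\le\|v\|\le\|v\|_1,$$
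because every signed sum $\sum_x\pm\psi(x)$ is admissible.

Let $\lambda(\pi)=\sum_z\mu_\pi(z)\varphi(z)$. Let $\tilde\mu_\pi=(1-\gamma)\delta_{z_0}+\gamma\mu_\pi$, and let $\tilde\lambda(\pi)$ be its feature mean. The flow equation reads $\nu_\pi(x)=\langle\tilde\lambda(\pi),\psi(x)\rangle$. Consequently,
$$\|\nu_\pi-\nu_{\pi'}\|_1\le\|\lambda(\pi)-\lambda(\pi')\|,\qquad |J_r(\pi)-J_r(\pi')|\le H\|\lambda(\pi)-\lambda(\pi')\|.\tag{5}$$

From each episode we keep its last state $X$ and the preceding pair $Z$, with $Z=z_0$ if there is none. Then $Z\sim\tilde\mu_\pi$ and $X\sim P(\cdot|Z)$. For stationary $\pi$, write $\varphi(x,\pi)=\sum_a\pi(a|x)\varphi(x,a)$.

**Lemma 8.** *For any policy $\pi'$ and any stationary policy $\pi$,*
$$\|\lambda(\pi')-\lambda(\pi)\|\le H\Big\|\lambda(\pi')-\sum_x\nu_{\pi'}(x)\varphi(x,\pi)\Big\|.$$

*Proof.* Let $\theta$ be admissible. The action-value function of $\pi$ for the reward $\langle\varphi,\theta\rangle$ is linear and bounded by $H$. Extend it by zero at $z_0$ and write it as $\langle\varphi,\theta'\rangle$, with $\theta'/H$ admissible. The performance difference identity gives
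$$\langle\lambda(\pi')-\lambda(\pi),\theta\rangle=\Big\langle\lambda(\pi')-\sum_x\nu_{\pi'}(x)\varphi(x,\pi),\,\theta'\Big\rangle .\qquad∎$$

### B.2 Rounding

A class of functions has *growth exponent* $D$ if, for every $n\ge1$, it has at most $(2n)^D$ restrictions to any $n$ points. The next lemma is a version of the Shapley–Folkman argument that keeps the rounded policy in a small class.

**Lemma 9.** *There is a class $\mathcal G$ of deterministic stationary policies, depending only on $\varphi$ and with growth exponent $O(d\log A)$, such that the following hold for every policy $\pi$.*

1. *The vector $\lambda(\pi)$ lies in the convex hull of $\lambda(\mathcal G)$.*
2. *For each $Y\subseteq\mathcal X$, some $g\in\mathcal G$ satisfies*
$$\Big\|\sum_{x\in Y}\Big(\nu_\pi(x)\varphi(x,g)-\sum_a\mu_\pi(x,a)\varphi(x,a)\Big)\Big\|\le2d\max_{x\in Y}\nu_\pi(x).$$

*Proof.* Fix offsets $f_0(x,a)$, and let $S_\theta(x)$ be the set of maximizers of $f_0(x,\cdot)+\langle\varphi(x,\cdot),\theta\rangle$. We can choose $f_0$ so that
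$$\sum_x(|S_\theta(x)|-1)\le d\quad\text{for all }\theta.$$
Indeed, $d+1$ ties force $d+1$ linearly independent differences of offsets to lie in a subspace of dimension at most $d$. This confines $f_0$ to a finite union of proper subspaces.

Let $\mathcal G$ contain all $g$ such that, for some $\theta$, $g(x)\in S_\theta(x)$ at every state. Fix $n$ states and a restriction of some $g$ to them. The parameters $\theta$ compatible with this restriction form a nonempty polyhedron. A minimal face of it is an affine subspace defined by at most $d$ tie equations. There are at most $(nA^2)^d$ such subspaces, and a fixed point in each is compatible with at most $2^d$ restrictions. This proves the growth bound.

For part 1, take any linear reward, with optimal action-value function $\langle\varphi,\theta^\star\rangle$. For large $t$, every selection from $S_{t\theta^\star}$ is optimal. Thus every linear functional of $\lambda(\pi)$ is maximized within $\mathcal G$.

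For part 2, consider the linear program that maximizes $\sum_{x\in Y,a}\nu_\pi(x)\pi'(a|x)f_0(x,a)$ over stationary $\pi'$, subject to
$$\sum_{x\in Y}\nu_\pi(x)\varphi(x,\pi')=\sum_{x\in Y,a}\mu_\pi(x,a)\varphi(x,a).$$
It is feasible. By duality, there is a $\theta$ such that an optimal $\pi'$ is supported on $S_\theta(x)$ at each $x\in Y$ of positive mass. Any selection $g$ from $S_\theta$ differs from $\pi'$ on at most $d$ of these states. ∎

### B.3 Evaluation

The next proof uses the elimination method of Jiang et al. (2017), with an elliptical potential as in Du et al. (2021).

**Lemma 10.** *Let $\Pi$ be a class of deterministic stationary policies with growth exponent $D\ge1$, and let $\zeta\in(0,1)$. With $\tilde O(d^6H^2D/\zeta^2)$ episodes, one can find estimates such that, with probability $1-\delta$, $\|\hat\lambda(\pi)-\lambda(\pi)\|\le\zeta$ for all $\pi\in\Pi$.*

*Proof.* Let $\mathcal V=\{\varphi_i(\cdot,\pi):i\le d,\pi\in\Pi\}$. Set $T=\lceil Cd\log(2dH/\zeta)\rceil$ and $\eta=\zeta/(4dH\sqrt T)$. Begin with the set of all kernels that are linear in $\varphi$, including their row at $z_0$. Run at most $T$ rounds of the following procedure.

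If all surviving kernels agree to within $\zeta$ on every $\lambda(\pi)$, return the predictions of one of them. Otherwise, pick a policy $\pi_t$ on which two of them disagree by more than $\zeta$, and run it for $n=\tilde O(d^2D/\eta^2)$ episodes. Delete each kernel $P'$ for which some $V\in\mathcal V$ has
$$\Big|\frac1n\sum_k\big(P'V(Z_k)-V(X_k)\big)\Big|>\eta .$$

By Appendix C, with probability $1-\delta$, the empirical means of all $\varphi_i(Z)$ and all $V(X)$ are accurate to $\eta/(d+1)$ in every round. Each $P'V$ has an admissible coefficient vector. So each test average is within $\eta$ of $\langle\tilde\mu_{\pi_t},(P'-P)V\rangle$. The true kernel survives, and for every survivor these means are at most $2\eta$ in absolute value.

It remains to show that the procedure stops. If round $t$ is played, some survivor $P'$ has $\|\lambda'(\pi_t)-\lambda(\pi_t)\|>\zeta/2$. Let $\theta$ be admissible and attain this norm. Let $V'$ be the value function of $\pi_t$ under $P'$ for the reward $\langle\varphi,\theta\rangle$. The Bellman and flow equations give
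$$\langle\lambda'(\pi_t)-\lambda(\pi_t),\theta\rangle=\langle\tilde\mu_{\pi_t},(P'-P)V'\rangle .$$
The function $V'$ is a combination of $d$ members of $\mathcal V$ with coefficients in $[-H,H]$. For one of these members, writing $(P'-P)V=\langle\varphi,v\rangle$, we obtain
$$|\langle\tilde\lambda(\pi_t),v\rangle|>2\eta\sqrt T,\qquad |\langle\tilde\lambda(\pi_s),v\rangle|\le2\eta\ \ (s<t),\qquad\|v\|_2^2\le4d .$$

Put $\Lambda_t=(\eta^2/d)I+\sum_{s<t}\tilde\lambda(\pi_s)\tilde\lambda(\pi_s)^\top$. Then $\|v\|_{\Lambda_t}\le2\eta\sqrt T$, so $\|\tilde\lambda(\pi_t)\|_{\Lambda_t^{-1}}>1$ and the determinant more than doubles. Playing all $T$ rounds would imply $2^T\le(1+Td/\eta^2)^d$, which is false for large $C$. ∎

### B.4 Candidates for the expert's occupancy

For $\zeta\le1/4$, put $L=\lceil H\log(1/\zeta)\rceil$ and $\Gamma=dLA$. Note that $\gamma^L\le\zeta$.

**Lemma 11.** *With $\tilde O(A\,\mathrm{poly}(d,H)/\zeta^2)$ episodes, one can build a list $\mathcal N$ of nonnegative functions on $\mathcal X$, each of total mass at most $\Gamma$, with $\log|\mathcal N|=\tilde O(d^2)$. With probability $1-\delta$, there are $\hat\nu\in\mathcal N$ and $0\le\nu'\le\nu_{\pi_E}$ such that*
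$$\|\nu_{\pi_E}-\nu'\|_1\le5d\zeta,\qquad\max_x\big|\sqrt{\hat\nu(x)}-\sqrt{\nu'(x)}\big|\le\zeta.\tag{6}$$

*Proof.* Apply Lemma 10 to $\mathcal G$. Choose $g_1,\dots,g_d$ whose estimates contain a barycentric spanner of $\hat\lambda(\mathcal G)$. By Lemma 9(1),
$$\lambda(\pi_E)=\sum_ic_i\lambda(g_i)+v,\qquad |c_i|\le1,\quad\|v\|\le(d+1)\zeta .$$
Since $\langle\lambda(g_i),\psi(x)\rangle\ge0$, it follows that $\nu_{\pi_E}(x)\le\sum_i\nu_{g_i}(x)+|\langle v,\psi(x)\rangle|$.

Let $\pi_{\exp}$ choose $i\le d$ and $t\in\{0,\dots,L-1\}$ uniformly. It follows $g_i$, except for one uniformly random action at time $t$. Then $\Gamma\mu_{\pi_{\exp}}(x,a)$ is at least the contribution of times below $L$ to $\sum_i\nu_{g_i}(x)$. Later times contribute total mass at most $d\zeta$. Therefore
$$\mu'=\min\{\tilde\mu_{\pi_E},\Gamma\tilde\mu_{\pi_{\exp}}\}$$
has total mass at least $1-(2d+1)\zeta$.

Let $(Z,X)$ come from an episode of $\pi_{\exp}$. The vector $\Gamma^{-1}\sum_z\mu'(z)\varphi(z)$ belongs to the polytope $\{\mathbb E[h(Z)\varphi(Z)]:0\le h\le1\}$. Each vertex of this polytope is attained by a halfspace indicator $h=\mathbf 1\{\langle\varphi,\theta\rangle>0\}$. Apply Carathéodory's theorem and take inner products with $\psi(x)$. This gives halfspace indicators $h_l$ and a probability vector $(a_l)$ such that, for all $x$,
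$$\sum_z\mu'(z)P(x|z)=\Gamma\sum_{l=1}^{d+1}a_lF(h_l,x),\qquad F(h,x)=\mathbb P[h(Z)=1,X=x].$$
Round each $a_l$ down to a multiple of $\zeta/\Gamma$, and call the resulting function $\nu'$. Then $0\le\nu'\le\nu_{\pi_E}$, and the missing mass is at most $(3d+2)\zeta\le5d\zeta$.

The events defining $F$ have growth exponent $O(d)$. By Appendix C, $n=\tilde O(\Gamma d/\zeta^2)$ episodes of $\pi_{\exp}$ give empirical frequencies with $|\sqrt{\hat F}-\sqrt F|\le\zeta/\sqrt\Gamma$ uniformly.

Let $\mathcal N$ contain all functions $\Gamma\sum_{l\le d+1}a_l\hat F(h_l,\cdot)$ whose weights are nonnegative multiples of $\zeta/\Gamma$ with sum at most one. The triangle inequality in weighted $\ell_2$ gives (6). Since $\hat F(h,\cdot)$ depends only on the restriction of $h$ to the sample, $\log|\mathcal N|=\tilde O(d^2)$. ∎

### B.5 Building the mixture

Fix $\omega\le1/4$, and set
$$N=\omega^{-1/(2^m-1)},\qquad\zeta=\omega/\sqrt N,\qquad\beta_j=\omega N^{2^{m+1-j}-1}\quad(1\le j\le m+1).$$
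These choices give
$$\beta_1=1,\quad\beta_2\le\sqrt\omega\le\tfrac12,\quad\beta_{m+1}=\omega,\quad\frac{\zeta^2\beta_j}{\beta_{j+1}^2}=\omega,\quad\zeta^{-2}=\omega^{-\kappa_m}.\tag{7}$$

For each $\hat\nu\in\mathcal N$, partition the states into layers
$$\mathcal X_j=\{x:4\zeta/\beta_j\le\sqrt{\hat\nu(x)}<4\zeta/\beta_{j+1}\},\qquad1\le j\le m+1.$$
The lower constraint is dropped for $j=1$, and the upper constraint is dropped for $j=m+1$.

Tile $\mathbb R^d$ by cubes of side $\zeta/(md)$. The *signature* of a deterministic stationary policy $\pi$ records, for $j=2,\dots,m+1$, the cube containing $\sum_{x\in\mathcal X_j}\hat\nu(x)\varphi(x,\pi)$. There are at most $(2+2\Gamma md/\zeta)^{md}$ signatures. Choose one representative policy for each signature that occurs.

Let $\Pi$ contain every policy that follows some $g\in\mathcal G$ on $\mathcal X_{\le j}=\mathcal X_1\cup\dots\cup\mathcal X_j$ and a representative elsewhere, over all $j\le m$ and $\hat\nu\in\mathcal N$. The learner can construct $\Pi$, and its growth exponent is $\tilde O(d^2+md)$.

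**Lemma 12.** *If (6) holds, some $m$-mixture $\pi$ of members of $\Pi$ has a weight of at least $1-L\sqrt\omega$ and satisfies*
$$\|\lambda(\pi)-\lambda(\pi_E)\|\le321\,md^2H^2L^2\omega .$$

*Proof.* Take $\hat\nu,\nu'$ from (6). Let $\pi_0$ be the representative with the expert's signature.

**Step 1: correcting $\pi_0$ by rare deviations.** On $\mathcal X_j$ with $j\ge2$, the ratio $\sqrt{\nu'/\hat\nu}$ lies in $[1-\beta_j/4,1+\beta_j/4]$. Hence
$$\chi(x)=1-(1-\beta_j/4)^2\,\frac{\hat\nu(x)}{\nu'(x)}\in[0,\beta_j].$$
Put $\chi=1$ on $\mathcal X_1$. Let $\bar\pi$ play $\pi_E(x)$ with probability $\chi(x)$ and $\pi_0(x)$ otherwise. Then
$$\sum_x\nu'(x)\big(\varphi(x,\bar\pi)-\varphi(x,\pi_E)\big)=\sum_{j\ge2}(1-\beta_j/4)^2\sum_{x\in\mathcal X_j}\hat\nu(x)\big(\varphi(x,\pi_0)-\varphi(x,\pi_E)\big).$$
The right side has norm at most $\zeta$, because the signatures agree. Replacing $\nu'$ by $\nu_{\pi_E}$ costs at most $10d\zeta$. Write $\bar\nu=\nu_{\bar\pi}$ and $\zeta_1=11dH\zeta$. Lemma 8 and (5) give
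$$\|\bar\nu-\nu_{\pi_E}\|_1\le\|\lambda(\bar\pi)-\lambda(\pi_E)\|\le\zeta_1.\tag{8}$$

**Step 2: splitting the deviations.** Draw independent uniform variables $U_0,\dots,U_{L-1}\in[0,1]$ in advance. At time $t<L$ in state $x$, play $\pi_E(x)$ if $U_t\le\chi(x)$ and $\pi_0(x)$ otherwise. From time $L$ on, play $\pi_0$. This policy has the same law as $\bar\pi$ for $L$ steps, so its feature mean is within $2\zeta$ of $\lambda(\bar\pi)$.

Define the events
$$E_j=\{\beta_{j+1}<\min_tU_t\le\beta_j\}\quad(j\le m),\qquad E_{m+1}=\{\min_tU_t\le\omega\}.$$
Let $\alpha_j=\mathbb P[E_j]$, and let $\tilde\pi_j$ be the policy conditioned on $E_j$. Then $\alpha_1\ge1-L\sqrt\omega$ and $\alpha_{m+1}\le L\omega$. For $j\le m$, the policy $\tilde\pi_j$ always follows $\pi_0$ outside $\mathcal X_{\le j}$.

**Step 3: bounding the states that need rounding.** We claim that
$$\alpha_j\nu_{\tilde\pi_j}(x)\le153\,dHL^2\omega\qquad(j\le m,\ x\in\mathcal X_{\le j}).\tag{9}$$
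For $s,t<L$, let $f_{s,t}(x)=(1-\gamma)\gamma^t\,\mathbb P[X_t=x\mid U_s\le\beta_j]$. A union bound over $s$ gives
$$\alpha_j\nu_{\tilde\pi_j}(x)\le\zeta+\beta_j\sum_{s,t<L}f_{s,t}(x).\tag{10}$$

For a stationary rule $\pi$, define $(\mathcal T_\pi f)(x')=\gamma\sum_{x,a}f(x)\pi(a|x)P(x'|x,a)$. This operator is positive, does not increase the $\ell_1$ norm, and satisfies $\mathcal T_\pi\nu_\pi\le\nu_\pi$.

Given $U_s\le\beta_j$, every step before $L$ other than $s$ uses $\bar\pi$. Step $s$ uses a rule bounded entrywise by $2\bar\pi+\pi_E$. Indeed, this rule equals $\pi_E$ on $\mathcal X_1$. Elsewhere it mixes $\pi_E$ with $\pi_0$, to which $\bar\pi$ gives probability at least $1/2$.

It follows that $f_{s,t}\le\bar\nu$ for $t\le s$. By (8),
$$f_{s,s+1}\le2\bar\nu+\mathcal T_{\pi_E}\bar\nu\le3\bar\nu+e,\qquad e=|\bar\nu-\nu_{\pi_E}|+\mathcal T_{\pi_E}|\bar\nu-\nu_{\pi_E}|,$$
with $\|e\|_1\le2\zeta_1$. Applying $\mathcal T_{\bar\pi}$ preserves a bound of this form. For all $s,t<L$, we therefore have
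$$f_{s,t}(x)\le3\bar\nu(x)+2\zeta_1\le3\nu'(x)+7\zeta_1 .$$

On $\mathcal X_{\le j}$, (6) gives $\nu'(x)\le25\zeta^2/\beta_{j+1}^2$. By (7), the right side of (10) is at most $\zeta+L^2(75\omega+7\zeta_1)$. Since $\zeta\le\omega$, this proves (9).

**Step 4: rounding.** For $j\le m$, apply Lemma 9(2) to $\tilde\pi_j$ with $Y=\mathcal X_{\le j}$. Let $\pi_j\in\Pi$ follow the resulting $g$ on $Y$ and $\pi_0$ elsewhere. Lemma 8 and (9) give
$$\alpha_j\|\lambda(\pi_j)-\lambda(\tilde\pi_j)\|\le306\,d^2H^2L^2\omega .$$
Give $\pi_j$ the weight $\alpha_j$, and add $\alpha_{m+1}$ to the weight of $\pi_1$. The total error is at most
$$306\,md^2H^2L^2\omega+2L\omega+2\zeta+\zeta_1\le321\,md^2H^2L^2\omega .\qquad∎$$

### B.6 Putting everything together

**Proof of Theorem 6.** Since $\zeta\ge\omega^{3/2}$, we have $L=O(H\log(1/\omega))$. We can thus choose $\omega=\tilde\Omega(\varepsilon/(md^2H^5))$ so that the bound in Lemma 12 is at most $\varepsilon/(5H)$. This choice also gives $L\sqrt\omega\le\sqrt{\varepsilon/H}$.

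Build $\mathcal N$ and $\Pi$. By Lemma 11 and (7), this costs $\tilde O(A\,\mathrm{poly}(d,H)\,\omega^{-\kappa_m})$ episodes. As $\kappa_m\le3$, the cost has the stated form.

Next, apply Lemma 10 to $\Pi$ with fresh episodes and accuracy $\varepsilon/(5H)$. This costs $\tilde O(\mathrm{poly}(m,d,H)\,\varepsilon^{-2})$. It estimates the return of every mixture of $\Pi$ to within $\varepsilon/5$, uniformly over $\mathcal R$. By Appendix C, the mean of the expert data estimates $J_r(\pi_E)$ to the same accuracy. Allow failure probability $\delta/3$ for each of these three estimates.

Among the $m$-mixtures of $\Pi$ with a weight of at least $1-\sqrt{\varepsilon/H}$, return one that minimizes
$$\sup_{r\in\mathcal R}\big(\hat J_r(\pi_E)-\hat J_r(\pi)\big).$$
By Lemma 12 and (5), some candidate has a true worst-case gap of at most $\varepsilon/5$. Every estimated gap is accurate to $2\varepsilon/5$. The output therefore has a worst-case gap of at most $\varepsilon$. ∎

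**Proof of Proposition 7.** For part 1, Lemma 9(1) and Carathéodory's theorem give a $(d_r+1)$-mixture of $\mathcal G$ with exactly the expert's reward features.

For part 2, with high probability the extra sample contains every state with $\nu_{\pi_E}(x)\ge\varepsilon/(10dH^2)$. Consider the policies that copy the expert on the observed states and follow some $g\in\mathcal G$ elsewhere. By Lemmas 8 and 9(2), one of them has a feature mean within $\varepsilon/(5H)$ of the expert's.

Both classes have growth exponent $O(d\log A)$. Evaluate them with Lemma 10 and select the output by its estimated worst-case gap, with no restriction on the weights. ∎

## Appendix C. Technical tools

**Barycentric spanners** (Awerbuch and Kleinberg, 2008). Every finite set $S\subset\mathbb R^d$ contains a basis of its span in which all members of $S$ have coefficients in $[-1,1]$.

**Uniform convergence** (Boucheron, Bousquet and Lugosi, 2005, Sections 3 and 5.1). Let $\mathcal F$ be a class of $[-1,1]$-valued functions with growth exponent $D\ge1$. For $n$ independent samples from one distribution, with probability at least $1-\delta$,
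$$\sup_{f\in\mathcal F}|\hat{\mathbb E}f-\mathbb Ef|\le C\sqrt{\frac{D\log(2n)+\log(1/\delta)}n}.$$
For $\{0,1\}$-valued classes, the relative deviation inequalities give the same bound on $|\hat{\mathbb E}f-\mathbb Ef|/\sqrt{\max\{\hat{\mathbb E}f,\mathbb Ef\}}$. It therefore also holds for $|\sqrt{\hat{\mathbb E}f}-\sqrt{\mathbb Ef}|$.

**Vector means.** Take $\tau$ independent copies of a random vector of Euclidean norm at most $B$. With probability at least $1-\delta$, their average is within $B(1+\sqrt{2\log(1/\delta)})/\sqrt\tau$ of the mean. Indeed, the expected distance is at most $B/\sqrt\tau$, and McDiarmid's inequality applies with differences $2B/\tau$.
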